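# When Does the Cross-Validated Bernstein Estimator Keep a Pole?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bernstein estimator of a density $f$ on $[0,1]$ diverges at a pole at $x=0$ when its degree is deterministic and grows slowly. We ask whether it still does when likelihood cross-validation chooses the degree among all integers. For every density, the selected degree is almost surely $o(n^2)$ and the estimator is strongly consistent in $L_1$. If the distribution function satisfies $\liminf_{x\to0}F(x)/\sqrt x>0$, the estimate at $0$ tends to infinity in probability, whatever $f$ is elsewhere. For any other pole of at least power order, this can be made to fail by changing $f$ away from $0$. For $f(x)=x^{a-1}(1-x)^{b-1}g(x)$, with $0<a,b<1$ and $g$ positive and Lipschitz, we find the selected degree to first order. Almost surely, the estimate at $0$ then tends to infinity if $a<b+1/2$, and is exactly zero for all large $n$ if $a>b+1/2$. The critical case has a Poisson limit.

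*Key words and phrases.* Bernstein polynomial, likelihood cross-validation, unbounded density, universal consistency, arcsine law.

*MSC:* 62G07, 62G20.

## 1 Introduction

We observe independent variables $X_1,\dots,X_n$ with distribution function $F$ and density $f$ on $[0,1]$. The empirical distribution function is $F_n$, and we use $F,F_n$ for the corresponding measures too. Cut $(0,1]$ into the $m$ *cells* $(j/m,(j+1)/m]$. With $p_{kj}(x)=\binom kj x^j(1-x)^{k-j}$, put
$$K_m(x,y)=m\,p_{m-1,j}(x)\qquad\text{for $y$ in cell $j$}.$$
This kernel integrates to one in each variable. The Bernstein estimator of Vitale (1975), of degree $m-1$, and its mean are
$$\hat f_m(x)=\frac1n\sum_{i=1}^nK_m(x,X_i),\qquad f_m(x)=\int_0^1K_m(x,y)f(y)\,dy .$$

Bouezmarni and Rolin (2003, 2007) proved that if $f(x)\to\infty$ as $x\to0$, then $\hat f_m(0)\to\infty$ almost surely, for deterministic $m\to\infty$ with $m^2\log n/n\to0$. To choose $m$ for an arbitrary density, they proposed to maximize
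$$L(m)=\frac1n\sum_{i=1}^n\log Z_i(m),\qquad Z_i(m)=\frac1{n-1}\sum_{l\ne i}K_m(X_i,X_l).$$
Let $\hat m$ be the smallest maximizer over all $m\ge1$, and let $\hat f=\hat f_{\hat m}$. Then
$$\hat f(0)=\hat m\,F_n(1/\hat m).\tag{1}$$

Our question is whether their theorem survives their selector. In general it does not. A strong pole at $1$ can push $\hat m$ so high that the first cell is empty. For the Beta$(0.9,0.3)$ density, which is infinite at $0$, we shall see that almost surely $\hat f(0)=0$ for all large $n$. A pole at least as strong as the arcsine pole $x^{-1/2}$ is always kept, in probability, and this threshold is exact among poles of at least power order.

For deterministic degrees the estimator is well understood; see Babu, Canty and Chaubey (2002) and, for the boundary, Ouimet (2020). Cross-validated degrees are also used by Bouezmarni, El Ghouch and Taamouti (2013) and Gharbi et al. (2025), but we know of no limit theorem for $\hat m$.

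The closest results concern convolution kernels. Chow, Geman and Wu (1983), Devroye and Györfi (1985) and Broniatowski, Deheuvels and Devroye (1989) established $L_1$ consistency of likelihood cross-validation under support or tail conditions. Theorem 2.1 below is the Bernstein counterpart of their results. It needs its own proof, because $K_m$ changes shape near the ends of the interval. Hall (1987) and van Es (1991) showed how tails and discontinuities of $f$ affect the selected bandwidth, and Section 3 follows Hall in splitting the criterion into a bias part and a variance part. To our knowledge, the loss of a pole and the two thresholds that govern it are new.

Section 2 treats arbitrary densities and proves the arcsine threshold. Section 3 finds $\hat m$ to first order at power poles and deduces the threshold $a=b+1/2$. Least-squares cross-validation is not treated.

## 2 Main Results

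The positive constants $c,C$ depend at most on $f$, unless a subscript shows otherwise. We write $Y\prec y$ if, for all $\eta,p>0$, we have $P(|Y|>n^\eta y)\le n^{-p}$ for large $n$, uniformly in the indices $i,m$ under consideration. These indices take polynomially many values. Hence, almost surely, $|Y|\le n^\eta y$ holds for all of them at once when $n$ is large. The inequalities of Bernstein, Rosenthal, Burkholder and McDiarmid (1989) are used in their standard forms.

We work on the arcsine scale:
$$u(x)=\tfrac2\pi\arcsin\sqrt x,\qquad d(x,y)=|u(x)-u(y)|,\qquad v=\min(u,1-u).$$
Note that $\sqrt{x(1-x)}=\frac12\sin\pi u(x)\asymp v(x)$. Let $q$ be the density of $u(X_1)$, and put
$$\Delta_i=\min_{l\ne i}d(X_i,X_l),\qquad \kappa_m(x)=\frac m{\max\{1,\sqrt{mx(1-x)}\}},\qquad \Lambda(x)=\log\frac1{x(1-x)} .$$
Then $\kappa_m\ge\sqrt m$, $\int\kappa_m\le\pi\sqrt m$ and $\Lambda>1$.

The *blocks of order $m$* are the $\lceil2\sqrt m\rceil$ intervals of equal $d$-length that partition $[0,1]$. The block $B$ containing $x$ has Lebesgue measure $|B|\asymp1/\kappa_m(x)$. Each end block has length at most $\pi^2/(16m)$, so it lies inside an end cell.

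Our first result locates $\hat m$ without any assumption on $f$.

**Proposition 2.1** *For every density $f$, $\hat m/n^2\to0$ almost surely. If $f$ is not uniform, then also $\hat m\to\infty$ almost surely.*

The proof rests on two lemmas.

**Lemma 2.1** *Let $x,y\in(0,1)$ and $d=d(x,y)$. The following bounds hold with absolute constants.*

*(a) $K_m(x,y)\le C\kappa_m(x)e^{-cmd^2}$. Moreover $\sum_B|B|\sup_{x\in B}K_m(x,y)\le C$, where $B$ runs over the blocks of any one order $m_1\ge m$.*

*(b) $K_m(x,y)\ge\kappa_m(x)\exp\{-C\Lambda(x)(1+md^2)\}$. If $x,y$ lie in the same block of order $m$, then $K_m(x,y)\ge c\kappa_m(x)$.*

*(c) If $m'\ge2$ and $m\ge Cm'$, then $K_m(x,y)\le C(m/m')\,e^{-cmd^2}K_{m'}(x,y)$.*

**Proof of Lemma 2.1.** The case $m=1$ is trivial. Otherwise let $k=m-1$, let $j$ be the cell of $y$, and put $t=j/k$. This point is in the closure of cell $j$, so $d(t,y)\le C/\sqrt m$. With
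$$\phi(t,x)=t\log(t/x)-t+x,\qquad D(t,x)=\phi(t,x)+\phi(1-t,1-x),$$
we have $K_m(x,y)=m\,p_{kj}(t)e^{-kD(t,x)}$. Stirling's formula gives $m\,p_{kj}(t)\asymp\kappa_m(t)$. Since $\sqrt{x(1-x)}$ is Lipschitz in $u$, we have $\kappa_m(y)/\kappa_m(x)\le1+C\sqrt m\,d(x,y)$ for all $x,y$. Hence
$$K_m(x,y)\asymp\kappa_m(y)\,e^{-kD(t,x)}.\tag2$$
Looking at $t/x$ near $0$, $1$ and $\infty$ gives the familiar comparison
$$\phi(t,x)\asymp(\sqrt t-\sqrt x)^2\{1+\log^+(t/x)\}.\tag3$$
Also $(\sqrt t-\sqrt x)^2+(\sqrt{1-t}-\sqrt{1-x})^2\asymp d(t,x)^2$. Therefore
$$c\,d(t,x)^2\le D(t,x)\le C\Lambda(x)\,d(t,x)^2,$$
which proves the first inequalities of (a) and (b).

For $m_1=m$, the sum in (a) is at most $C\sum_Be^{-cm\,d(B,y)^2}\le C$. The case $m_1>m$ follows, because the blocks of order $m_1$ that meet a block $B$ of order $m$ have total length at most $C|B|$.

Suppose that $x,y$ share a block. If it is the first block, then $t=0$. If not, then $x\ge c/m$, so $t\le Cx$. In the same way $1-t\le C(1-x)$. By (3), $kD(t,x)\le C$, which completes (b).

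For (c), let $t'$ be the point attached to $y$ at order $m'$. Either $t'=0$, or $y>1/m'$, in which case $t'\le2y$ and $t\ge y/2$. So $t'\le4t$, and likewise $1-t'\le4(1-t)$. Also $|t-t'|\le2/m'$. If $t\le4x$, then (3) gives
$$\phi(t',x)\le C(\sqrt{t'}-\sqrt x)^2\le C\phi(t,x)+C/m'.$$
If $t>4x$, it gives $\phi(t',x)\le Ct\{1+\log(t/x)\}\le C\phi(t,x)$. The second term of $D$ is treated alike. Thus, when $m/m'$ is large enough,
$$(m'-1)D(t',x)\le\tfrac k2D(t,x)+C.$$
Now use (2) and $\kappa_m/\kappa_{m'}\le m/m'$. ■

By (a), $L(m)\to-\infty$ as $m\to\infty$, so $\hat m$ exists. Part (a) also shows that $f_m\to f$ at the Lebesgue points of $f$ in $(0,1)$, and hence in $L_1$; this is classical (Lorentz, 1986). By (b), on every block $B$ of order $m$,
$$f_m\ge c\,\frac{F(B)}{|B|},\qquad\text{and so}\qquad\int_B\frac f{f_m}\le C|B|.\tag4$$

**Lemma 2.2** *Let $h=h_n$ satisfy $|h|\le H$ and $\sup_x\{E|h(x,X_1)|+E|h(X_1,x)|\}=O(1)$. Let $\varsigma^2$ be the sum of the variances of $E\{h(X_1,X_2)|X_1\}$ and $E\{h(X_1,X_2)|X_2\}$. Then*
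$$\frac1{n(n-1)}\sum_{i\ne l}h(X_i,X_l)-Eh\ \prec\ \frac\varsigma{\sqrt n}+\frac{1+(Eh^2)^{1/2}}n+\frac H{n^2}.$$

**Proof of Lemma 2.2.** We use Hoeffding's decomposition. Bernstein's inequality bounds the linear part. For a bounded symmetric degenerate kernel $h_0$ and $t\ge1$, the inequality of Giné, Latała and Zinn (2000) implies that, with probability at least $1-Ce^{-t}$,
$$\Big|\sum_{i\ne l}h_0(X_i,X_l)\Big|\le Ct^2\Big\{n(Eh_0^2)^{1/2}+\big(n\sup_xEh_0(x,X_1)^2\big)^{1/2}+\sup|h_0|\Big\}.$$
Apply it with $t=\log^2n$ to the symmetrized degenerate part of $h$. The middle term is $O(\sqrt{nH})=O(n+H)$. ■

**Proof of Proposition 2.1.** The entropy of $f$ may be infinite, so we compare the values of $L$ directly with one another.

Let $\rho_n(T)$ be the proportion of indices with $\Delta_i>T/n$. By Lebesgue's differentiation theorem, $E\rho_n(T)\to E\exp\{-2Tq(u(X_1))\}$. Moving one observation changes $n\rho_n(T)$ by at most $6$. If $q_0$ is a median of $q(u(X_1))$, McDiarmid's inequality therefore gives
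$$\lim_n\rho_n(T)\ge\tfrac12e^{-2q_0T}\quad\text{a.s.}\tag5$$

*Step 1: $\hat m=O(n^2)$.* For $m=rn^2$ with $r\ge C$, Lemma 2.1(c) gives
$$L(m)-L(n^2)\le\log(Cr)-cr\rho_n(1).$$
So there is a constant $M$ such that, almost surely, $\hat m\le Mn^2$ for large $n$.

*Step 2: $\hat m=o(n^2)$.* Fix $\epsilon>0$. We show that, for small $\delta>0$, the order $m'=\lceil\delta n^2\rceil$ eventually beats every $m\in[\epsilon n^2,Mn^2]$.

Put $\eta=\delta^{1/8}$. Let $S$ be the set of $x\in[\tau,1-\tau]$ such that $f(x)\ge\tau$, $\sup_mf_m(x)\le1/\tau$ and $f_m(x)\to f(x)$. Choose $\tau>0$ so that $F(S)\ge1-\eta^2$. Let $Z_i'$ be $Z_i(m')$ without the terms for which $d(X_i,X_l)>n^{-1}\log n$. Call $i$ *good* if $X_i\in S$ and $Z_i'\ge(1-\eta)f(X_i)$. Let $\beta_n$ be the proportion of indices that are not good.

Given $X_i=x\in S$, Lemma 2.1(a) shows that the mean of $Z_i'$ tends to $f(x)$. Its variance is at most
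$$C\kappa_{m'}(x)f_{m'}(x)/n\longrightarrow C\sqrt\delta\,f(x)/\sqrt{x(1-x)}.$$
Chebyshev's inequality and Fatou's lemma give $\limsup E\beta_n\le\eta^2+C\sqrt\delta/\eta^2\le C\eta^2$.

By Lemma 2.1(b) there is $r_0=r_0(\delta,\tau)$ such that, for large $n$, an index $i$ is good whenever $X_i\in S$ shares its block of order $m'$ with $r_0$ other observations. Now move one observation. Another one can change status only if it lies in one of $O(\log n)$ blocks near the old or new position, and that block holds at most $r_0$ unmoved points. Thus $n\beta_n$ has differences $O(\log n)$, and McDiarmid's inequality gives
$$\limsup\beta_n\le C\eta^2\quad\text{a.s.}\tag6$$

Next let $W_m=n^{-1}\sum_i1_S(X_i)Z_i(m)/f(X_i)$. Its mean is $\int_Sf_m\le1$. For $m\le Mn^2$, the kernel $h=1_S(x)K_m(x,y)/f(x)$ is $O(n)$, its conditional means are at most $\tau^{-2}$ and $1$, and $Eh^2=O(n)$. By Lemma 2.2,
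$$\limsup_n\max_{m\le Mn^2}W_m\le1\quad\text{a.s.}\tag7$$

Let $\epsilon n^2\le m\le Mn^2$ and $Q_i=Z_i(m)/Z_i(m')$. By Lemma 2.1(c), $Q_i\le\lambda\exp(-c\epsilon n^2\Delta_i^2)$ with $\lambda=CM/\delta$. Define $T$ by $c\epsilon T^2=2+\log\lambda$. Then $Q_i\le e^{-2}$ when $\Delta_i>T/n$, so for every $i$,
$$\log Q_i\le Q_i-1-1\{\Delta_i>T/n\}.$$
Use this for the good indices, and $\log Q_i\le\log\lambda$ for the others. We obtain
$$L(m)-L(m')\le\frac{W_m}{1-\eta}-1-\rho_n(T)+\beta_n(2+\log\lambda).$$
By (5)–(7), the upper limit of the maximum over $m$ is at most
$$\frac\eta{1-\eta}+C\eta^2(2+\log\lambda)-\tfrac12e^{-2q_0T}.$$
As $\delta\to0$, the positive terms are $O(\delta^{1/8})$, while $T=O(\sqrt{\log(1/\delta)})$. The bound is therefore negative for small $\delta$.

*Step 3: $\hat m\to\infty$.* For fixed $m$, convergence of the cell frequencies gives $\max_i|Z_i(m)/f_m(X_i)-1|\to0$. So $L(m)\to L_\infty(m)=\int f\log f_m$ almost surely.

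By (4), $\int f/f_m\le C$. Hence $L_\infty(m)$ is finite, and the negative parts of $\log f_m$ are uniformly $F$-integrable. Fatou's lemma gives
$$\liminf_mL_\infty(m)\ge\int f\log f\in[0,\infty].$$
On the other hand, $L_\infty(m)<\int f\log f$ unless $f=f_m$. In that case $f$ is bounded and equality holds in Jensen's inequality $\int f_m^2\le\int f^2$. As $K_m>0$, this forces $f$ to be uniform. So for a nonuniform $f$, each fixed order is eventually beaten by another. ■

Consistency follows quickly.

**Theorem 2.1 (Universal Strong Consistency)** *For every density $f$ on $[0,1]$,*
$$\int_0^1|\hat f-f|\longrightarrow0\quad\text{almost surely.}$$

**Proof of Theorem 2.1.** By Lemma 2.1(a) and the Cauchy–Schwarz inequality,
$$E\int|\hat f_m-f_m|\le C\int(\kappa_mf_m/n)^{1/2}\le C(m/n^2)^{1/4}.$$
By McDiarmid's inequality, the deviation of $\int|\hat f_m-f_m|$ from its mean is $\prec n^{-1/2}$ for $m\le n^2$. Proposition 2.1 now gives $\int|\hat f-f_{\hat m}|\to0$. Finally $\int|f_{\hat m}-f|\to0$, because either $\hat m\to\infty$, or $f$ is uniform and $f_m=f$. ■

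We turn to the value at the pole.

**Theorem 2.2 (The Arcsine Threshold)**

*(i) If $\liminf_{x\to0}F(x)/\sqrt x>0$, then $\hat f(0)\to\infty$ in probability.*

*(ii) Let $f_0$ be a density, with distribution function $F_0$, such that $f_0(x)\ge x^{-\theta}$ near $0$ for some $\theta>0$, and $\liminf_{x\to0}F_0(x)/\sqrt x=0$. Then there is a density $f$, equal to $f_0$ near $0$, under which*
$$\limsup_nP\{\hat f(0)=0\}=1.$$
*If $F_0(x)=o(\sqrt x)$, one can have $P\{\hat f(0)=0\}\to1$. If $f_0$ is continuous on $(0,1)$, one can take $f$ continuous there.*

For (ii) we show that mass near $1$ can bring $\hat m$ as close to the order $n^2$ as Proposition 2.1 allows. Let $X_{(1)}<\dots<X_{(n)}$ be the order statistics.

**Proposition 2.2** *Suppose that $f(x)\ge c\{x(1-x)\}^{-\theta}$ on $(0,1)$, with $0<\theta<1/2$. Let $1/n\le\epsilon_n\to0$, put $\alpha_n=1-F(1-1/(2n^2))$, and suppose that $\alpha_n\log(1/\epsilon_n)\to\infty$. Then*
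$$P\{\hat m\le\epsilon_nn^2,\ X_{(1)}>n^{-2}\}\to0 .$$

**Proof of Proposition 2.2.** We first record a fact that is used again in Section 3. If $q\ge cv^\omega$ for some $\omega>0$, then every interval $I\subset[0,1]$ of $d$-length $l$ containing $x$ satisfies
$$F(I)\ge c\,l\max\{v(x),l\}^\omega.\tag8$$
Indeed, $v$ is concave in $u$, so $v\ge\max\{v(x),l\}/4$ on the middle half of $I$.

The observations cut $[0,1]$ into spacings. Let $\ell(x)$ be the $d$-length of the spacing containing $x$. Here (8) holds with $\omega=1-2\theta<1$. It gives $P\{\ell(x)>2l\}\le2\exp\{-cnl\,v(x)^\omega\}$, and hence
$$E\int\Lambda\,\ell\,du\le\frac Cn\int\Lambda\,v^{-\omega}du\le\frac Cn.\tag9$$

We use blocks of order $n^2$. The end blocks have length between $1/(2n^2)$ and $1/n^2$. Call the last one $B_*$. Since $n\alpha_n\to\infty$, with probability tending to one $F_n(B_*)\ge\alpha_n/2\ge2/n$. We work on this event, intersected with $\{X_{(1)}>n^{-2}\}$. Let $\tilde f$ be the histogram equal to $F_n(B)/|B|$ on each block $B$, and put $\tilde L=n^{-1}\sum_i\log\tilde f(X_i)$.

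Let $m\le\epsilon_nn^2$. Put $w_B=1/\epsilon_n$ for $B=B_*$, and $w_B=1$ otherwise. Since $Z_i(m)\le2\hat f_m(X_i)$, Jensen's inequality gives
$$L(m)-\tilde L+F_n(B_*)\log\frac1{\epsilon_n}\le\log\Big(2\sum_Bw_B|B|\sup_B\hat f_m\Big)\le C.\tag{10}$$
The last step uses Lemma 2.1(a) and, for the term $B_*$, the bound $\hat f_m\le m$.

We now bound $L(n^2)$ from below. Call an observation *lone* if its block contains no other. By Lemma 2.1(b), $Z_i(n^2)\ge c\tilde f(X_i)$ when $X_i$ is not lone. For a lone observation, apply the first bound of Lemma 2.1(b) to its nearest neighbour. This gives
$$\tilde L-L(n^2)\le C+\frac Cn\sum_{\rm lone}\Lambda(X_i)+Cn\sum_{\rm lone}\Lambda(X_i)\Delta_i^2 .$$
The end blocks contain no lone observation. So the first sum is at most $C\sum_{r=1}^n\log(2n/r)\le Cn$.

To each lone $X_i\ne X_{(1)}$, attach the adjacent spacing on the side away from $1/2$. These spacings are distinct. Each lies between two observations, so it has $d$-length at least $\Delta_i$, and $\Lambda\ge\Lambda(X_i)$ on it. These points therefore contribute at most $\int\Lambda\ell\,du=O_P(1/n)$ to the second sum, by (9). If $X_{(1)}$ is lone, (8) shows that it contributes at most
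$$C\,u(X_{(2)})^2\log n=O_P(n^{-2/(1+\omega)}\log n)=o_P(1/n).$$
Thus $\tilde L-L(n^2)\le O_P(1)$. With (10),
$$\max_{m\le\epsilon_nn^2}L(m)-L(n^2)\le O_P(1)-\tfrac12\alpha_n\log(1/\epsilon_n),$$
and the right side tends to $-\infty$ in probability. ■

**Proof of Theorem 2.2.** (i) We have $F(x)\ge c\sqrt x$ on $[0,1]$. By Proposition 2.1, $\hat m\to\infty$, and there are $\epsilon_n\to0$ such that $P(\hat m>\epsilon_nn^2)\to0$. Put $x_r=4^r/(\epsilon_nn^2)$ for $r\ge0$. Chebyshev's inequality gives
$$P\{F_n(x_r)<\tfrac12F(x_r)\text{ for some }x_r\le1\}\le\sum_{x_r\le1}\frac4{nF(x_r)}\le C\sqrt{\epsilon_n}.$$
Outside this event, $F_n(x)\ge c\sqrt x$ on $[x_0,1]$. By (1), $\hat f(0)\ge c\sqrt{\hat m}$ with probability tending to one.

(ii) We may assume $\theta<1/2$. Fix $\epsilon>0$ and take $n=\lceil(\epsilon x)^{-1/2}\rceil$ along a sequence $x\to0$ on which $F_0(x)/\sqrt x\to0$. This shows that $\liminf_nnF_0(1/(\epsilon n^2))=0$. A diagonal argument gives $\epsilon_n\to0$, with $1/n\le\epsilon_n\le1$, such that
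$$nF_0\big(1/(\epsilon_nn^2)\big)\to0\tag{11}$$
along a subsequence. If $F_0(x)=o(\sqrt x)$, we can take the whole sequence.

Every null sequence is dominated by the tails of some continuous integrable function. So there is a continuous integrable $f_1\ge0$ on $(0,1)$ with
$$\int_{1-1/(2n^2)}^1f_1\ge\{\log(e/\epsilon_n)\}^{-1/2}\quad\text{for all }n.$$
Let $f=f_0$ on a small interval $(0,x_*]$. Extend it to a density that is continuous on $[x_*,1)$ and is at least $c\{f_1(x)+(1-x)^{-\theta}\}$ there.

Proposition 2.2 applies to $f$. Together with (11), it shows that $1/\hat m<1/(\epsilon_nn^2)<X_{(1)}$ with probability tending to one along the subsequence. On this event $\hat f(0)=0$, by (1). ■

**Remark 1** *The bound $o(n^2)$ cannot be improved. Given any $\epsilon_n\to0$, carry out the last construction with $f_0(x)\asymp x^{-1/4}$. Then $P(X_{(1)}>n^{-2})\to1$, and Proposition 2.2 gives $P(\hat m>\epsilon_nn^2)\to1$.*

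## 3 The Selected Bandwidth at Power Poles

Poles are also lost for ordinary beta densities. In this section we assume that
$$f(x)=x^{a-1}(1-x)^{b-1}g(x),\qquad 0<\gamma:=\min(a,b)<1,\qquad\max(a,b)<1+2\gamma,\tag{12}$$
where $g$ is positive and Lipschitz on $[0,1]$. The last inequality is automatic when $a,b\le1$. With $\phi$ as in the proof of Lemma 2.1, define
$$\psi_\gamma(t)=\sum_{j\ge0}e^{-t}\frac{t^j}{j!}\,\frac{(j+1)^\gamma-j^\gamma}\gamma,\qquad\Theta_\gamma=\int_0^\infty\phi\big(t^{\gamma-1},\psi_\gamma(t)\big)\,dt,$$
$$A=\Theta_\gamma\big\{g(0)1_{a=\gamma}+g(1)1_{b=\gamma}\big\},\qquad m_n=\Big(\frac{8\gamma An}{\sqrt\pi}\Big)^{2/(2\gamma+1)}.$$

### 3.1 The Selected Degree

**Theorem 3.1** *Under (12), $\hat m/m_n\to1$ almost surely.*

The number $m_n$ minimizes
$$R(m)=Am^{-\gamma}+\frac{\sqrt{\pi m}}{4n}.$$
Since $R(m)\ge cn^{-2\gamma/(2\gamma+1)}\ge cn^{-2/3}$, we have, writing $R=R(m)$,
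$$m^{1/4}/n\le C\sqrt{R/n}\le Cn^{-1/6}R.\tag{13}$$
Put $L_0=n^{-1}\sum_i\log f(X_i)$ and $z_i=Z_i(m)/f_m(X_i)-1$. Then
$$L(m)-L_0=-\frac1n\sum_i\log\frac{f(X_i)}{f_m(X_i)}+\frac1n\sum_i\log(1+z_i).\tag{14}$$
We need one lemma for each sum.

**Lemma 3.1** *Assume (12), and let $\mathrm{KL}_m=\int f\log(f/f_m)$. Then $0<\Theta_\gamma<\infty$, $\mathrm{KL}_m\sim Am^{-\gamma}$ as $m\to\infty$, and $f_m\ge cm^{-2}$. For $m\le n^2$,*
$$\frac1n\sum_i\log\frac{f(X_i)}{f_m(X_i)}-\mathrm{KL}_m\prec n^{-1/10}R .$$

**Proof of Lemma 3.1.** We consider $x\le1/2$; the other half is symmetric. We claim that
$$f_m(x)\asymp m^{1-a}\quad\text{if }mx\le1,\tag{15}$$
$$f_m(x)\asymp f(x)\quad\text{and}\quad|f_m(x)/f(x)-1|\le C(mx)^{-1/2}\quad\text{if }mx\ge1.\tag{16}$$
The lower bounds for $f_m$ come from the first cell in (15), and from (4) in (16).

If $mx\le1$ or $|y-x|>x/2$, Lemma 2.1(a) gives $K_m(x,y)\le Cme^{-cm(x+y)}$. Also $\int me^{-cmy}f(y)\,dy\le Cm^{1-a}$. This proves (15). For $mx\ge1$, it shows that the region $|y-x|>x/2$ contributes at most $Ce^{-cmx}\{1+(mx)^{1-a}\}$ to
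$$\int K_m(x,y)\,|f(y)/f(x)-1|\,dy.$$
On the remaining region, $|f(y)/f(x)-1|\le C|y-x|/x$. The binomial variance gives $\int K_m(x,y)|y-x|\,dy\le C\sqrt{x/m}$, and (16) follows. As $a,b<3$, we also get $f_m\ge cm^{-2}$.

By (15) and (16), for $p\ge2$ and $x=t/m\le1/2$,
$$\phi(f,f_m)+f|\log(f/f_m)|^p\le C_p\,m^{1-a}G(t).$$
Here $G(t)=t^{a-2}$ for $t\ge1$, and $G(t)=(1+t^{a-1})(1+|\log t|)^p$ for $t<1$. The integral of the left side over $(0,1/2]$ is thus $O(m^{-a})$ if $a<1$, and $O(m^{-1}\log m)$ if $a\ge1$. In particular it is $o(m^{-\gamma})$ when $a>\gamma$.

When $a=\gamma$, the Poisson limit of the binomial law gives
$$m^{a-1}f(t/m)\to g(0)t^{a-1},\qquad m^{a-1}f_m(t/m)\to g(0)\psi_a(t).$$
The series for $m^{a-1}f_m(t/m)$ is dominated term by term by $C(j+1)^at^j/j!$, which justifies the second limit. Now $\mathrm{KL}_m=\int\phi(f,f_m)$, and $\phi$ is homogeneous of degree one. Dominated convergence gives $m^\gamma\mathrm{KL}_m\to A<\infty$. We have $\Theta_\gamma>0$ because $\psi_\gamma$ is bounded near $0$.

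Finally, $\int f|\log(f/f_m)|^p\le C_pm^{-\gamma}$ for all $p\ge2$. By Rosenthal's inequality, the centred average is $\prec\sqrt{R/n}+1/n$. Now use (13). ■

For the second sum in (14), define
$$\nu(x)=\frac{nf_m(x)}{\kappa_m(x)},\qquad\chi(z)=|z|-\log(1+|z|),\qquad V_J=\frac1n\sum_i1_J(X_i)\chi(z_i).$$
The function $\nu$ is a local sample size. For $z>-1$,
$$\log(1+z)\le z-\chi(z),\qquad|\chi'(z)|\le|z|,\qquad\frac{z^2}2-\frac{|z|^3}3\le\chi(z)\le\frac{z^2}2.$$
Given $X_i$, the variable $1+z_i$ has mean one and is a sum of independent terms in $[0,C/\nu(X_i)]$. So $E(z_i^2|X_i)\le C/\nu(X_i)$. On the event $\nu(X_i)\ge1$, the inequalities of Bernstein and Rosenthal give
$$z_i\prec\nu(X_i)^{-1/2},\qquad E(|z_i|^3|X_i)\le C\nu(X_i)^{-3/2}.\tag{17}$$
By (4), for every block $B$ of order $m$ and every $s>0$,
$$\int_B\frac f\nu\le\frac Cn,\qquad EV_B\le\frac Cn,\qquad F(B\cap\{\nu<s\})\le\frac{Cs}n.\tag{18}$$

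**Lemma 3.2** *Assume (12), and let $m\le n^2$.*

*(a) If $I=\{\nu\ge s\}$ with $n^{-1/10}\le s\le n^{1/10}$, then $n^{-1}\sum_i1_I(X_i)z_i\prec n^{-1/10}R$.*

*(b) If $\nu\ge\nu_0:=\max(1,n^{9/10}/\sqrt m)$ on a nonrandom set $J$, then $V_J-EV_J\prec n^{-1/10}R$.*

*(c) Let $J_\tau=[\tau,1-\tau]$, with $\tau\in(0,1/2)$ fixed. As $m\to\infty$ and $m/n^2\to0$,*
$$EV_{J_\tau}\sim\frac{\sqrt m}{4n\sqrt\pi}\int_{J_\tau}\frac{dx}{\sqrt{x(1-x)}} .$$

**Proof of Lemma 3.2.** By (4) and Lemma 2.1(a),
$$\int K_m(x,y)\frac{f(x)}{f_m(x)}\,dx\le C\quad\text{for all }y.\tag{19}$$

(a) Take $h(x,y)=1_I(x)\{K_m(x,y)/f_m(x)-1\}$ in Lemma 2.2, whose hypothesis holds by (19). We have $Eh(x,X_1)=0$ and $|h|\le Cn/s$. By (18), $Eh^2\le Cn\int f/\nu\le C\sqrt m$.

Up to an additive constant, $Eh(X_1,y)$ equals
$$\xi(y)=\int_IK_m(x,y)\frac{f(x)}{f_m(x)}\,dx\in[0,C].$$
On this bounded range $(\xi-1)^2\le C\phi(\xi,1)$. Apply Jensen's inequality to the convex function $\phi(\cdot,1)$ and the density $K_m(\cdot,y)$, then integrate against $f(y)$. This gives
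$$\varsigma^2\le C\int f_m\,\phi(1_If/f_m,1)\le C\Big(\mathrm{KL}_m+\int_{I^c}f_m\Big)\le C(1+s)R,$$
since $f_m<s\kappa_m/n$ on $I^c$. The average in (a) is therefore
$$\prec\sqrt{(1+s)R/n}+m^{1/4}/n+1/(ns).$$
By (13) and $R\ge cn^{-2/3}$, this is at most $Cn^{-1/10}R$.

(b) For $i\ge2$, let $e_i=K_m(X_i,X_1)/\{(n-1)f_m(X_i)\}$. The variable $V^-=n^{-1}\sum_{i\ge2}1_J(X_i)\chi(z_i-e_i)$ does not depend on $X_1$, and
$$n|V_J-V^-|\le1_J(X_1)z_1^2+\sum_{i\ge2}1_J(X_i)\,e_i(|z_i|+e_i).$$
Given $X_1$, the terms $1_J(X_i)e_i$ are independent and bounded by $C/\nu_0$. Their total mean is at most $C$ by (19), so their sum is $\prec1$. With (17), we get $V_J-V^-\prec n^{-1}\nu_0^{-1/2}$.

Since $|V_J-V^-|\le Cn$, every $L_p$ norm obeys the same bound up to a factor $n^\eta$, for any $\eta>0$. By symmetry, each Doob martingale increment of $V_J$ has $L_p$ norm at most $2\|V_J-V^-\|_p$. Burkholder's inequality gives $\|V_J-EV_J\|_p\le C_p\sqrt n\,\|V_J-V^-\|_p$ for $p\ge2$. Hence
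$$V_J-EV_J\prec(n\nu_0)^{-1/2}\le n^{1/20}m^{1/4}/n,$$
and (13) completes the proof of (b).

(c) Uniformly on $J_\tau$, we have $f_m\to f$ and $\nu\asymp n/\sqrt m\to\infty$. The local limit theorem gives $\sum_jp_{kj}(x)^2\sim\{4\pi kx(1-x)\}^{-1/2}$, also uniformly. Cells away from $x$ are negligible by Lemma 2.1(a). We thus obtain the usual variance formula
$$EK_m(x,X_1)^2\sim\frac{f(x)\sqrt m}{2\sqrt{\pi x(1-x)}}.$$
With (17), it gives $E\{\chi(z_1)|X_1=x\}\sim\sqrt m/\{4nf(x)\sqrt{\pi x(1-x)}\}$. Integrate against $f$. ■

**Proof of Theorem 3.1.** All limits below are almost sure.

*Upper bound at $\hat m$.* Fix $\tau$. On $J_\tau$ we have $\nu\ge c_\tau n/\sqrt m$. Let $m\le c_\tau^2n^2$ and $I=\{\nu\ge n^{-1/10}\}$. Then $J_\tau\subset I$, and Lemma 3.2(b) applies to $J_\tau$ for large $n$.

For $X_i\in I$ we use $\log(1+z_i)\le z_i-1_{J_\tau}(X_i)\chi(z_i)$. For $X_i\notin I$ we use $\log(1+z_i)\le\log(m/\min f_m)\le C\log n$. By (18), $F(I^c)\le Cn^{-1/10}R$, so $F_n(I^c)\prec n^{-1/10}R$. From (14) and the two lemmas, uniformly in these $m$,
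$$L(m)-L_0\le-\mathrm{KL}_m-EV_{J_\tau}+o(R(m)).$$
By Proposition 2.1 we may put $m=\hat m$ and use Lemmas 3.1 and 3.2(c). Letting $\tau\to0$ gives
$$L(\hat m)-L_0\le-(1+o(1))R(\hat m).\tag{20}$$

*Lower bound at $m=\lceil m_n\rceil$.* Here $\sqrt m\asymp n^{1/(2\gamma+1)}$ and $R\asymp\sqrt m/n\le Cn^{-2\gamma/3}$. Put $\bar a=\max(a,b,1)$. Inequality (8) holds with $\omega=2\bar a-1\in[1,5)$. With (4), it gives $\nu\ge cv^\omega n/\sqrt m$. Let
$$\sigma=\gamma/100,\qquad J=\{v\ge n^{-2\sigma}\},\qquad I=\{\nu\ge n^\sigma\}.$$
For large $n$, $\nu\ge n^{1-10\sigma}/\sqrt m$ on $J$. Hence $J\subset I$, and Lemma 3.2(b) applies to $J$. At most $Cn^{-2\sigma}\sqrt m$ blocks meet $J^c$.

By (17), $z_i\to0$ uniformly over $X_i\in I$. For these indices,
$$\log(1+z_i)\ge z_i-(1+o(1))\chi(z_i).$$
The linear terms contribute $o(R)$ to (14), by Lemma 3.2(a). By (18), $EV_J\le EV_{J_\tau}+C(\sqrt{\tau m}+1)/n$ for every $\tau$. So parts (b) and (c) of the lemma give
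$$V_J\le(1+o(1))\frac{\sqrt{\pi m}}{4n}.$$
By (17), (18) and Bernstein's inequality,
$$V_{I\setminus J}\prec\frac1n\sum_i\frac{1_{I\setminus J}(X_i)}{\nu(X_i)}\prec n^{-2\sigma}R.$$

It remains to treat the observations outside $I$. Since $I^c\subset J^c$, (18) gives $F_n(I^c)\prec n^{-\sigma}R$. By Lemma 2.1(b),
$$-\log(1+z_i)\le\log(nm)+C\Lambda(X_i)(1+m\Delta_i^2),$$
and $\Lambda(X_i)\prec1$ under (12). The largest $F$-measure of a spacing is $\prec1/n$. So (8) gives
$$\ell(x)\prec\min\{n^{-1}v(x)^{-\omega},\,n^{-1/(\omega+1)}\},$$
simultaneously for all $x$. Therefore
$$\sum_i\Delta_i^2\le2\int\ell\,du\prec n^{-2/(\omega+1)}=n^{-1/\bar a}.$$
The observations outside $I$ thus lower (14) by an amount $\prec(n^{-\sigma}+\sqrt m\,n^{-1/\bar a})R$. This is $o(R)$, because $\bar a<1+2\gamma$. Together with Lemma 3.1, we obtain
$$L(\lceil m_n\rceil)-L_0\ge-(1+o(1))R(m_n).\tag{21}$$

*Conclusion.* By (20) and (21), $R(\hat m)\le(1+o(1))R(m_n)$. The ratio
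$$\frac{R(rm_n)}{R(m_n)}=\frac{r^{-\gamma}+2\gamma\sqrt r}{1+2\gamma}$$
has its unique minimum at $r=1$ and tends to infinity as $r\to0$ or $r\to\infty$. Hence $\hat m/m_n\to1$. ■

**Remark 2** *The exponent $2/(2\gamma+1)$ exceeds $2/3$. So under (12) the selected degree violates the condition $m^2\log n/n\to0$ of Bouezmarni and Rolin. Their example $0.4\,\mathrm{Beta}(0.7,6)+0.6\,\mathrm{Beta}(4,2)$ satisfies (12) with $a=0.7$ and $b=2$, and there $\hat m$ has order $n^{5/6}$.*

### 3.2 Two Competing Poles

**Theorem 3.2** *Assume (12) with $a<1$, so that $f$ has a pole at $0$.*

*(i) If $a<b+1/2$, then $\hat f(0)\sim g(0)\,m_n^{1-a}/a\to\infty$ almost surely.*

*(ii) If $a=b+1/2$, then $n\hat f(0)/m_n$ converges in distribution to a Poisson variable with mean*
$$\mu=\frac{\sqrt\pi\,g(0)}{8ab\,\Theta_b\,g(1)},$$
*and $P\{\hat f(0)=0\}\to e^{-\mu}$.*

*(iii) If $a>b+1/2$, then almost surely $\hat f(0)=0$ for all large $n$.*

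**Proof of Theorem 3.2.** For fixed $r>0$, the count $nF_n(r/m_n)$ is binomial with mean
$$nF(r/m_n)\sim\frac{g(0)}a\,r^a\,nm_n^{-a}\asymp n^{1-2a/(2\gamma+1)}.$$
By Theorem 3.1, for each $\epsilon\in(0,1)$, the count $nF_n(1/\hat m)$ eventually lies between those for $r=1-\epsilon$ and $r=1+\epsilon$.

In case (i) the exponent is positive. Bernstein's inequality gives $F_n(r/m_n)/F(r/m_n)\to1$ almost surely, and the claim follows from (1).

In case (ii), $\gamma=b$ and $m_n^a=8bAn/\sqrt\pi$, so the mean tends to $\mu r^a$. The probability of an observation between $(1-\epsilon)/m_n$ and $(1+\epsilon)/m_n$ is $O(\epsilon)$. Hence $nF_n(1/\hat m)=nF_n(1/m_n)$ with probability tending to one. Both claims follow from the Poisson limit of the binomial law.

In case (iii), $\sum_nF(2/m_n)<\infty$. By the Borel–Cantelli lemma, $X_n>2/m_n$ for all large $n$. Since $m_n$ increases to infinity, it follows that $X_{(1)}>2/m_n>1/\hat m$ for all large $n$. Then $\hat f(0)=0$, by (1). ■

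**Remark 3** *Restricting the search to $m\le n$ prevents the loss of a pole. Step 3 of the proof of Proposition 2.1 and the proof of Theorem 2.1 apply unchanged to the restricted maximizer. Suppose that $f(x)\to\infty$ as $x\to0$. For any $M$, we have $F(x)\ge Mx$ on some interval $[0,x_M]$. Chebyshev's inequality at the points $2^r/n$ shows that $F_n(x)\ge Mx/4$ on $[1/n,x_M]$ with probability at least $1-8/M$. By (1), the restricted estimator tends to infinity at $0$ in probability.*
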